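# The Simplest θ-Additive Models of a Random Ranking of Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust ordinal regression method of Gilbert, Ouaguenouni, Öztürk and Spanjaard relies on the simplest additive models with interactions that explain a set of comparisons between subsets. This paper determines how simple these models typically are. For almost every ranking of the subsets of an $n$-element set, the minimum degree is exactly $n-1$, and the minimum number of parameters is $2^n-\Theta(\sqrt{n2^n})$. The same estimate holds for the models that are simplest in the weighted or lexicographic sense. The need for large models is not peculiar to uniformly random rankings. If any utility function is perturbed by Gaussian noise of inverse polynomial relative size, the resulting ranking requires degree $n-O(1)$ and all but $n^{O(1)}2^{n/2}$ parameters.

## 1. Introduction

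Any ranking of the subsets of an $n$-element set can be represented by a utility function with one parameter for each group of interacting elements. This full model has $2^n-1$ parameters. Gilbert, Ouaguenouni, Öztürk and Spanjaard [8] propose to keep only the simplest models compatible with the stated preferences, and to predict a comparison when all these models agree on it. They measure the complexity of a model by:

- its degree, i.e., the size of its largest interacting group;
- its cardinality, i.e., its number of parameters;
- its weighted size, i.e., the total size of its interacting groups;
- or the lexicographic combination of the three.

They study the cost of computing a simplest model. A prior question is how much simpler than the full model it can be expected to be. There is some reason for optimism, since ordinal data only impose inequalities on the utilities. For instance, if the subsets are merely rated "good" or "bad", then degree $(1/2+o(1))n$ almost always suffices [11].

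*Objective of the paper.* We answer this question for rankings, and for all four measures.

First, the minimum degree of a random ranking is exactly $n-1$ with high probability (Theorem 1). This follows quickly from two known counting results, and comes down to the inequality $\ln 2<1$.

Second, the simplest models for the other three measures omit $\Theta(\sqrt{n2^n})$ parameters (Theorem 2). This is the main result. The difficulty is to cancel that many parameters exactly and simultaneously, without reversing a single comparison.

Third, similar lower bounds on the complexity hold for a decision maker (DM) who has an arbitrary utility function, for instance an additive one, but perceives it with a small random error (Theorem 3).

*Probabilistic setting.* A *ranking* is a strict linear order. Except in Section 6, a *random ranking* is uniform among the $(2^n)!$ rankings of the subsets. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. The constants are not optimized, and the construction behind Theorem 2 requires $n$ to be very large.

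*Organization of the paper.* Section 2 reviews earlier work, and Section 3 restates the question in terms of vanishing Möbius coefficients. Section 4 bounds the number of parameters that can be omitted and settles the degree. Section 5 gives the matching construction. Noisy preferences are treated in Section 6.

## 2. Related work

Utility functions on subsets with pairwise interactions were studied by Fishburn and LaValle [7]. The θ-additive model of Gilbert et al. [8] allows any family of interactions. They show that the minimum degree can be computed in polynomial time, while the other three measures lead to NP-hard problems.

The link between a ranking and the interactions needed to explain it has also been considered outside decision theory. Unanue, Merino and Lozano [16] show that pseudo-Boolean functions of degree less than $n$ do not generate all rankings. They study degree $n-1$, and observe that their argument does not settle the lower degrees. The degree needed within an equivalence class of pseudo-Boolean functions is the subject of a thesis by Batman [1]. In the study of fitness landscapes, Brookes, Otwinowski and Sinai [4] argue that monotone transformations tend to make sparse functions dense. Theorem 2 concerns the reverse operation: it says how many Möbius coefficients of a random function can be cancelled by the best increasing transformation.

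The proofs borrow several techniques. We use the restricted invertibility theorem of Bourgain and Tzafriri [3], in the form given by Spielman and Srivastava [14]. The spectral truncation in Lemma 4 is the typical subspace argument of Schumacher [13]. Lemma 6 follows the scheme of Mendelson's small-ball method [10]. The decomposition of a Gaussian variable in Section 6 is familiar from lattice cryptography [12]. Standard probabilistic inequalities can be found in [2].

Two results come closest to the present ones. Crona, Gavryushkin, Greene and Beerenwinkel [6] characterize and count the rankings that force an interaction of order $n$; their proportion is $2/(2^{n-1}+1)$. Cover [5] counts the orderings of a point set that are induced by linear functions. Kabluchko, Vysotsky and Zaporozhets [9] develop this count for Weyl chambers, including products of chambers, and obtain its asymptotics. These results concern a model fixed in advance. They give upper bounds on the number of parameters that can be omitted, but they do not show that many can be omitted at once. To our knowledge, the typical size of a simplest model has not been determined before.

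## 3. From simplest models to removable families

### 3.1. The θ-additive model

Let $\mathcal F=\{a_1,\dots,a_n\}$ and $N=2^n$. A *model* is a family $\theta$ of nonempty subsets of $\mathcal F$. A function $f:2^{\mathcal F}\to\mathbb R$ is *θ-additive* if $f(A)=\sum_{S\in\theta,\,S\subseteq A}v_S$ for some real parameters $v_S$. A function $f$ *represents* a ranking $\succ$ if $A\succ B$ implies $f(A)>f(B)$. The model $\theta$ is *compatible* with $\succ$ if some θ-additive function represents $\succ$.

Following [8], let

$$\mathtt{deg}(\theta)=\max_{S\in\theta}|S|,\qquad \mathtt{card}(\theta)=|\theta|,\qquad \mathtt{ws}(\theta)=\sum_{S\in\theta}|S|,$$

and let $\mathtt{lex}(\theta)$ be the triple of these values, compared lexicographically. For each of the four measures $\xi$, a compatible model is *ξ-simplest* if it minimizes $\xi$. We write $\xi(\succ)$ for the minimum.

### 3.2. Removable families

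The Möbius coefficients of $f$ are

$$\hat f(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(T).$$

They are linearly independent linear forms in $f$, and $f(A)=\sum_{S\subseteq A}\hat f(S)$. Up to an additive constant, $f$ is therefore θ-additive if and only if $\hat f(S)=0$ for every nonempty $S\notin\theta$.

**Definition 1.** A family $Z$ of nonempty subsets is *removable* for $\succ$ if some function $f$ representing $\succ$ satisfies $\hat f(S)=0$ for all $S\in Z$.

A model is thus compatible exactly when the nonempty sets it omits form a removable family. Any subfamily of a removable family is removable.

**Example 1.** Let $n=2$. For the ranking $\mathcal F\succ\{a_1\}\succ\{a_2\}\succ\emptyset$, the utilities $3,2,1,0$ show that $\{\mathcal F\}$ is removable. It is not removable for $\{a_1\}\succ\{a_2\}\succ\mathcal F\succ\emptyset$, because every representation satisfies

$$\hat f(\mathcal F)=\big(f(\mathcal F)-f(\{a_1\})\big)+\big(f(\emptyset)-f(\{a_2\})\big)<0.$$

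## 4. Bounding the size of removable families

### 4.1. A counting lemma

The following lemma is a form of Cover's bound [5]; see also [9]. We prove it because Section 6 requires a version with several classes and no general position assumption.

**Lemma 1.** *Let a finite set $\mathcal A$ be partitioned into classes. Let $\succ$ be a ranking of $\mathcal A$, drawn so that its restrictions to the classes are independent and uniform. Let $K$ be a sum of independent Bernoulli variables, where each class of size $c$ contributes variables of parameters $1,1/2,\dots,1/c$. If $E\subseteq\mathbb R^{\mathcal A}$ is a linear subspace of codimension at least $k\ge1$, and $\mu\ge\mathbb EK$, then*

$$\mathbb P(\text{some } f\in E\text{ represents}\succ)\le\mathbb P(K\ge k)\le(e\mu/k)^k.$$

*Proof.* Enumerate $\mathcal A$ as $A_1,\dots,A_m$. Let $c_t$ be the number of $A_i$ with $i\le t$ in the class of $A_t$. A *$t$-pattern* is a choice of a ranking within each class restricted to $\{A_1,\dots,A_t\}$. There are $c_1\cdots c_t$ such patterns. Let $Q_t(d)$ be the largest number of $t$-patterns represented by the functions of a subspace of dimension at most $d$. We have $Q_0(d)=1$ for $d\ge0$, and we set $Q_t(-1)=0$.

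Fix such a subspace, and consider the $c_t-1$ hyperplanes $f(A_t)=f(A_i)$, where $i<t$ and $A_i$ is in the class of $A_t$. If one of them contains the subspace, no $t$-pattern is represented. Otherwise, each meets it in dimension at most $d-1$. The functions of the subspace that represent a given $(t-1)$-pattern form a convex set. If this set meets $j$ of the hyperplanes, then $A_t$ takes at most $j+1$ positions in its class. Summing over the patterns gives

$$Q_t(d)\le Q_{t-1}(d)+(c_t-1)Q_{t-1}(d-1).$$

By induction, $Q_t(d)/(c_1\cdots c_t)\le\mathbb P\big(\sum_{i\le t}(1-\beta_i)\le d\big)$, where the $\beta_i$ are independent Bernoulli variables of parameters $1/c_i$. Taking $t=m$ and $d=m-k$ proves the first inequality. A union bound gives $\mathbb P(K\ge k)\le\mu^k/k!$, which proves the second. ∎

**Corollary 1.** *Suppose that $\mathcal A=2^{\mathcal F}$ in Lemma 1, and fix a family $\mathcal G$ of at most $P$ nonempty sets. With probability at least $1-(e/3)^{6\sqrt{P\mu}}$, every removable family has fewer than $3\sqrt{P\mu}$ members in $\mathcal G$.*

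*Proof.* Let $k=\lceil3\sqrt{P\mu}\rceil$. The probability that some $k$ members of $\mathcal G$ form a removable family is at most $(eP/k)^k(e\mu/k)^k\le(e/3)^{2k}$. ∎

For $n\ge4$, each class contributes at most $1+\ln N\le n$ to $\mathbb EK$. For a random ranking we may therefore take $\mu=n$. Hence, w.h.p., every removable family has fewer than $3\sqrt{nN}$ members.

### 4.2. The degree of a random ranking

**Theorem 1.** *For a random ranking and $n\ge3$,*

$$\mathbb P\big(\mathtt{deg}(\succ)\ne n-1\big)\le\frac{2}{2^{n-1}+1}+\Big(\frac{e\ln2}{2}\Big)^n.$$

*As $e\ln 2/2<0.943$, the minimum degree is $n-1$ w.h.p.*

*Proof.* We first recall the count of [6]. Write the ranking as $T_1\succ\dots\succ T_N$, and let

$$W_i=\sum_{j\le i}(-1)^{n-|T_j|}.\tag{1}$$

Since $W_N=0$, we have $\hat f(\mathcal F)=\sum_{i<N}\big(f(T_i)-f(T_{i+1})\big)W_i$. The differences are arbitrary positive numbers and $W_1\ne0$. Hence $\{\mathcal F\}$ is removable if and only if the $W_i$ take both signs. By the Catalan formula, this fails with probability $2/(N/2+1)$.

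If $\mathtt{deg}(\succ)\le n-2$, the $n+1$ sets of size at least $n-1$ form a removable family. Apply Lemma 1 with a single class. For $t\ge1$,

$$\mathbb E\,t^K=\prod_{c=1}^N\Big(1+\frac{t-1}{c}\Big)\le tN^{t-1}.$$

Thus $\mathbb P(K\ge n+1)\le(2^{t-1}/t)^n$, and $t=1/\ln2$ gives the second term. ∎

## 5. The number of parameters of the simplest models

**Theorem 2.** *For a random ranking, the following holds w.h.p. For every $\xi\in\{\mathtt{card},\mathtt{ws},\mathtt{lex}\}$ and every ξ-simplest model, the family $Z$ of omitted nonempty sets satisfies*

$$10^{-6}\sqrt{n2^n}\le|Z|\le3\sqrt{n2^n}\qquad\text{and}\qquad\sum_{S\in Z}|S|=\big(\tfrac12+o(1)\big)\,n\,|Z|.$$

*In particular, $\mathtt{card}(\succ)=2^n-\Theta(\sqrt{n2^n})$ and $\mathtt{ws}(\succ)=n2^{n-1}-\Theta(n^{3/2}2^{n/2})$.*

The main task is to construct a large removable family. The section proceeds as follows:

- We generate the ranking by drawing coarse scores and then breaking ties. The scores range over $\Theta(n)$ scales, which is what gains the factor $\sqrt n$ (Subsection 5.1).
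- We find many sets at which the Möbius coefficient of the scores is unusually small (Subsection 5.2).
- Among them, we select a family whose linear forms are far from being dependent (Subsection 5.3).
- We cancel half of the selected coefficients by moving tied subsets apart, in the direction prescribed by the ranking (Subsection 5.4).
- We also cancel $\hat f(\mathcal F)$, as the measure $\mathtt{lex}$ requires (Subsection 5.5).

Throughout, $n$ is sufficiently large, and asymptotic estimates are uniform in the subsets involved. Unmarked norms are Euclidean.

### 5.1. Generating the ranking in two stages

Set

$$L=\lfloor n/100\rfloor,\qquad r=\big\lceil250\sqrt{N/L}\,\big\rceil,\qquad J=2Lr,\qquad k=\lfloor N/(32r)\rfloor.$$

Then

$$4^L\le N^{0.02},\qquad k\sim\frac{\sqrt{nN}}{80000},\qquad k\ge\max(r,\sqrt N),\qquad J\ge2000^2\,k.\tag{2}$$

The *levels* are the $J$ distinct integers $z=\pm2^\ell a$, where $0\le\ell<L$ and $r\le a<2r$. Let $V$ be their set. The *width* of such a level is $w(z)=2^\ell$. The intervals $[z-w(z)/4,\,z+w(z)/4]$ are pairwise disjoint.

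Give level $z$ the probability $p_z=\kappa/(2r\,w(z)^2)$, where $\kappa=(\sum_{\ell<L}4^{-\ell})^{-1}\in[3/4,1]$. This distribution is symmetric. Denoting its variance by $s^2$, we have

$$p_z\,w(z)^2=\kappa L/J,\qquad p_zk\ge N^{-0.02},\qquad \tfrac34Lr^2\le s^2\le4Lr^2.\tag{3}$$

For each $T\subseteq\mathcal F$, draw a score $x_T$ from this distribution, a uniform sign $\varepsilon_T$, and a uniform number $\omega_T\in[0,1]$, all independently. Rank the subsets in decreasing lexicographic order of $(x_T,\varepsilon_T,\omega_T)$. The triples are i.i.d. and almost surely distinct, so the ranking is uniform.

We need the following local limit estimate, which is proved in Appendix A.

**Lemma 2.** *Let $U$ be the sum of $d$ independent scores. Uniformly in $N^{0.4}\le d\le N$ and $j\in\mathbb Z$,*

$$\mathbb P(U=j)=\frac{e^{-j^2/(2s^2d)}+o(1)}{s\sqrt{2\pi d}}.$$

### 5.2. Finding small coefficients

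For $S\subseteq\mathcal F$, define the unit vector $\chi_S$ by

$$\chi_S(T)=2^{-|S|/2}(-1)^{|S\setminus T|}\,\mathbf 1[T\subseteq S],$$

so that $\langle\chi_S,f\rangle=2^{-|S|/2}\hat f(S)$. Let $M$ be the family of sets whose size is within $\sqrt n$ of $n/2$. By Chebyshev's inequality, $|M|\ge3N/4$. The family of *candidates* is

$$C=\{S\in M:\ |\langle\chi_S,x\rangle|\le\sqrt L\}.$$

Put $q=\sqrt{2L/\pi}/s$. By (3), $0.39/r\le q\le1/r$. In particular, $q=N^{-1/2+o(1)}$.

**Lemma 3.** *For distinct $S,S'\in M$, we have $\mathbb P(S\in C)=(1+o(1))q$ and $\mathbb P(S,S'\in C)\le2q^2$. Moreover, $|C|\ge N/(4r)$ w.h.p.*

*Proof.* By symmetry, $\hat x(S)$ is distributed as a sum of $2^{|S|}$ independent scores. The set $S$ is a candidate when $|\hat x(S)|\le\sqrt{L2^{|S|}}$. This window contains $(2+o(1))\sqrt{L2^{|S|}}$ integers, and $L/s^2\to0$. Lemma 2 gives the first estimate.

Exchanging $S$ and $S'$ if necessary, assume that $t=|S'\setminus S|\ge|S\triangle S'|/2$. Condition on the scores of the subsets of $S$. Then $\hat x(S')$ is distributed as a constant plus a sum of $2^{|S'|}(1-2^{-t})$ independent scores. Lemma 2 gives

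$$\mathbb P(S,S'\in C)\le(1+o(1))\,q^2\,(1-2^{-t})^{-1/2}.$$

This is always at most $2q^2$. It equals $(1+o(1))q^2$ when $|S\triangle S'|\ge n/4$, which is the case for all but $o(N^2)$ pairs. As $qN\to\infty$, the variance of $|C|$ is $o(q^2N^2)$. Hence $|C|=(1+o(1))q|M|\ge N/(4r)$ w.h.p. ∎

### 5.3. Selecting a regular family

For $Z\subseteq M$ and $y\in\mathbb R^Z$, write

$$h_y=\sum_{S\in Z}y_S\chi_S,\qquad D_Z(T)=\sum_{S\in Z}|\chi_S(T)|.$$

A set $T$ is *$Z$-light* if $D_Z(T)\le N^{-0.05}$.

**Definition 2.** A family $Z\subseteq M$ is *regular* if $|Z|=k$ and, for all $y\in\mathbb R^Z$,

$$\sum_{T\text{ is }Z\text{-light}}h_y(T)^2\ge\|y\|^2/16.$$

Note that regularity does not depend on the scores. To find a regular family, we use the following case of the restricted invertibility theorem [14, Theorem 2]. If $\Pi$ is an orthogonal projection of rank $m'$ in $\mathbb R^m$, there is a set of at least $\lfloor m'/4\rfloor$ coordinates such that every $y$ supported on it satisfies $\|\Pi y\|^2\ge\frac{m'}{4m}\|y\|^2$.

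**Lemma 4.** *W.h.p., $C$ contains a regular family.*

*Proof.* Let $m=|C|$.

*Step 1: the sets that are not light carry little mass.* Let $\Gamma$ be the Gram matrix of the vectors $\chi_S$, $S\in C$, restricted to the sets $T$ that are not $C$-light. We claim that

$$\mathbb E\operatorname{tr}\Gamma=\sum_{S\in M}\sum_T\chi_S(T)^2\;\mathbb P\big(S\in C,\ D_C(T)>N^{-0.05}\big)=o(qN).\tag{4}$$

The weights $\chi_S(T)^2$ form the uniform distribution on the subsets of $S$. The sets $T$ with $|T|<n/4-n^{2/3}$ therefore have total weight $o(1)$, and contribute $o(qN)$.

For any other $T$, the number of supersets of $T$ in $M$ is at most

$$\sum_{S'\supseteq T}2^{n/2+\sqrt n-|S'|}=2^{n/2+\sqrt n-|T|}\,(3/2)^{n-|T|}\le N^{0.689},$$

because $\frac14+\frac34\log_2\frac32<0.689$. Each such superset $S'$ has $|\chi_{S'}(T)|=N^{-1/4+o(1)}$. Markov's inequality and Lemma 3 give

$$\mathbb P\big(S\in C,\ D_C(T)>N^{-0.05}\big)\le N^{0.05-1/4+o(1)}\big(2q+2q^2N^{0.689}\big)=qN^{-0.011+o(1)}.$$

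This proves (4).

*Step 2: truncating the Gram matrix.* Let $\rho=2^{-1/2}$. The Gram matrix $G$ of all $N$ vectors $\chi_S$ has entries $(-\rho)^{|S\triangle S'|}$. It is the $n$-th tensor power of $\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$. Its eigenvalues are thus the products of $n$ factors $1\pm\rho$, and it has an orthonormal eigenbasis with entries $\pm N^{-1/2}$.

Obtain $G'$ from $G$ by replacing the eigenvalues above $N^{0.45}$ with zero. Every diagonal entry of $G'$ equals $\mathbb P(Y_1\cdots Y_n\le N^{0.45})$, where the $Y_i$ are independent and take the values $1\pm\rho$ with probabilities $(1\pm\rho)/2$. As $\mathbb E\log_2Y_1=0.399\ldots<0.45$, this entry is $1-o(1)$ by the law of large numbers. Furthermore,

$$\sum_{S'}G'(S,S')^2=(G'^2)(S,S)\le N^{0.45}\,G'(S,S)\le N^{0.45}.$$

Let $G_C$ and $G'_C$ be the principal submatrices indexed by $C$. By Lemma 3, the Frobenius norm satisfies

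$$\mathbb E\|G'_C-I\|_F^2\le o(qN)+2q^2N^{1.45}=o(qN).\tag{5}$$

*Step 3: selection.* By (4), (5), Lemma 3 and Markov's inequality, w.h.p. $m\ge N/(4r)$ and both $\operatorname{tr}\Gamma$ and $\|G'_C-I\|_F^2$ are at most $m/100$. Then $G'_C$ has at most $0.16m$ eigenvalues below $3/4$, and $\Gamma$ has at most $0.04m$ eigenvalues above $1/4$.

Let $H=G_C-\Gamma$, the Gram matrix of the restrictions to the $C$-light sets. Since $H\succeq G'_C-\Gamma$, we have $y^{\top}Hy\ge\|y\|^2/2$ on a subspace of dimension at least $m/2$. So $H$ has at least $m/2$ eigenvalues that are at least $1/2$. As $H$ is positive semidefinite, $H\succeq\Pi/2$ for an orthogonal projection $\Pi$ of rank at least $m/2$.

Restricted invertibility gives at least $\lfloor m/8\rfloor\ge k$ coordinates on which $y^\top Hy\ge\|y\|^2/16$. Let $Z$ consist of $k$ of them. Every $C$-light set is $Z$-light, so $Z$ is regular. ∎

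This family depends on the scores. The next lemma deals with that dependence by treating all regular families at once. Define

$$\mathcal Y_Z=\{y\in[-1,1]^Z:\ \|y\|^2\ge k/2\}.$$

**Lemma 5.** *W.h.p., the scores have the following two properties.*

*(i) For every $S\in M$, $\ \sum_Tw(x_T)^2\chi_S(T)^2\le2L$.*

*(ii) For every regular $Z$ and every $y\in\mathcal Y_Z$, at least $J/2$ levels $z$ satisfy*

$$\Big(\sum_{T:\,x_T=z}h_y(T)^2\Big)^{1/2}\ge\frac{\sqrt{p_zk}}{10}.$$

*Proof.* The sum in (i) is an average of at least $N^{0.4}$ independent variables in $[0,N^{0.02}]$, each of mean $\kappa L\le L$. Hoeffding's inequality and a union bound prove (i).

For (ii), fix a regular $Z$, a vector $y\in\mathcal Y_Z$ whose coordinates are multiples of $N^{-3}$, and a set $V'$ of at least $J/2$ levels. Let $\alpha_T=h_y(T)^2$ if $T$ is $Z$-light, and $\alpha_T=0$ otherwise. Then $\alpha_T\le N^{-0.1}$, and $\alpha:=\sum_T\alpha_T\ge k/32$.

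The sum $\sum_T\alpha_T\mathbf 1[x_T\in V']$ has independent terms. By (3), its mean is $\alpha\sum_{z\in V'}p_z\ge JN^{-0.02}/64$. By Chernoff's bound, it is less than half its mean with probability at most $\exp(-JN^{0.08}/512)$. The number of triples $(Z,y,V')$ is at most

$$N^k(2N^3+1)^k\,2^J=e^{O(nJ)},$$

so w.h.p. this happens for none of them.

In that case, for each such $(Z,y)$, fewer than $J/2$ levels satisfy $\sum_{T:x_T=z}\alpha_T<p_z\alpha/2$, since otherwise they could be taken as $V'$. This proves (ii) for these vectors $y$, with 8 in place of 10.

For an arbitrary $y\in\mathcal Y_Z$, round each coordinate away from zero to a multiple of $N^{-3}$. The result lies in $\mathcal Y_Z$, and $h_y$ moves by at most $kN^{-3}\le\sqrt{p_zk}/40$ in norm. As $\frac18-\frac1{40}=\frac1{10}$, (ii) follows. ∎

### 5.4. Cancelling the coefficients

Fix scores that satisfy Lemmas 4 and 5, and a regular family $Z\subseteq C$ chosen from the scores alone. The signs $\varepsilon_T$ are still independent and uniform.

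For each level $z$, define $X_z\in\mathbb R^Z$ by

$$X_z(S)=\frac{w(z)}4\sum_{T:\,x_T=z}\varepsilon_T\,\chi_S(T).$$

This vector records the effect on the normalized coefficients of moving the subsets at level $z$ apart according to their signs. Only nonnegative multiples of this move agree with the ranking. We therefore consider

$$\Phi(y)=\sum_{z\in V}\max\big(0,\langle y,X_z\rangle\big).$$

**Lemma 6.** *With probability $1-o(1)$ over the signs, $\Phi(y)\ge3k\sqrt L$ for all $y\in\mathcal Y_Z$.*

*Proof.* We have $\langle y,X_z\rangle=\frac{w(z)}4\sum_{T:x_T=z}\varepsilon_Th_y(T)$. By symmetry and Khintchine's inequality, the positive part of a sum $\sum_T\varepsilon_Tc_T$ has expectation at least $\|c\|/4$. Lemma 5(ii), (3) and (2) then give, for $y\in\mathcal Y_Z$,

$$\mathbb E\Phi(y)\ge\frac J2\cdot\frac1{160}\sqrt{\frac{\kappa Lk}{J}}=\frac{\sqrt{\kappa LJk}}{320}\ge5k\sqrt L.$$

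Let $\Delta=\sup_{y\in[-1,1]^Z}\big(\mathbb E\Phi(y)-\Phi(y)\big)$. The vectors $X_z$ are independent, and the positive part is 1-Lipschitz. Let $(\sigma_z)$ be new independent signs. The symmetrization and contraction inequalities [2, Chapter 11] and Lemma 5(i) give

$$\mathbb E\Delta\le2\,\mathbb E\Big\|\sum_z\sigma_zX_z\Big\|_1\le2\sum_{S\in Z}\Big(\sum_z\mathbb EX_z(S)^2\Big)^{1/2}\le2k\sqrt{L/8}\le k\sqrt L.$$

It remains to show that $\Delta$ is concentrated. Flipping $\varepsilon_T$ changes $\Delta$ by at most $N^{0.01}D_Z(T)$. By Hölder's inequality,

$$\sum_TD_Z(T)^2=\sum_{S,S'\in Z}2^{-|S\triangle S'|/2}\le\sum_{S\in Z}k^{3/4}\Big(\sum_{S'\subseteq\mathcal F}4^{-|S\triangle S'|}\Big)^{1/4}=k^2\Big(\frac{(5/4)^n}{k}\Big)^{1/4}.$$

This is at most $k^2N^{-0.04}$, because $k\ge\sqrt N$ and $\log_2(5/4)<0.33$. The bounded differences inequality now gives

$$\mathbb P(\Delta>\mathbb E\Delta+k)\le\exp(-2N^{0.02}).$$

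Thus $\Delta\le2k\sqrt L$ w.h.p., which proves the lemma. ∎

Lemma 6 only controls vectors $y$ that are spread over many coordinates. This is enough, because we only need to cancel half of the coefficients.

**Proposition 1.** *For a random ranking, w.h.p. some subfamily of $M$ with more than $k/2$ members is removable.*

*Proof.* Keep $x$ and $Z$ as above, and assume the conclusion of Lemma 6. Let $\operatorname{rk}(T)$ be the number of subsets ranked below $T$. For $\lambda\in[0,1]^V$, set

$$f_\lambda(T)=x_T+\lambda_{x_T}\frac{w(x_T)}4\,\varepsilon_T+\frac{\operatorname{rk}(T)}{N^2}.$$

The intervals around the levels are disjoint and $\lambda\ge0$, so the sum of the first two terms never reverses a comparison. The last term makes every comparison strict. Hence $f_\lambda$ represents $\succ$.

The vector $(\langle\chi_S,f_\lambda\rangle)_{S\in Z}$ equals $b+\sum_z\lambda_zX_z$, where $b_S=\langle\chi_S,\,x+\operatorname{rk}/N^2\rangle$. Since $Z\subseteq C$ and $\|\operatorname{rk}\|\le N^{3/2}$, we have $|b_S|\le2\sqrt L$.

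By the minimax theorem, the function $\langle y,\,b+\sum_z\lambda_zX_z\rangle$ has a saddle point $(\lambda,y)$, where $\lambda\in[0,1]^V$ minimizes and $y\in[-1,1]^Z$ maximizes. The optimality of $y$ shows that the value is $\|b+\sum_z\lambda_zX_z\|_1\ge0$, and that $|y_S|=1$ whenever $\hat f_\lambda(S)\ne0$. The optimality of $\lambda$ shows that the value is $\langle y,b\rangle-\Phi(-y)$.

Suppose that $\hat f_\lambda(S)\ne0$ for at least $k/2$ sets $S\in Z$. Then $-y\in\mathcal Y_Z$, so the value is at most $2k\sqrt L-3k\sqrt L<0$. This is a contradiction. ∎

### 5.5. Lowering the degree and completing the proof

**Proposition 2.** *For a random ranking, w.h.p. there is a removable family $Z^*\subseteq M\cup\{\mathcal F\}$ that contains $\mathcal F$ and has at least $6\cdot10^{-6}\sqrt{nN}$ members.*

*Proof.* The $n$ best subsets $T_1,\dots,T_n$ are within total variation distance $n^2/N$ of $n$ independent uniform subsets. Consequently, two properties hold w.h.p. Each of them has at least $n/2-n^{2/3}$ elements, by Hoeffding's inequality. The numbers $W_1,\dots,W_n$ of (1) take both signs, since a simple random walk of length $n$ does so with probability $1-O(n^{-1/2})$.

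Take the family of Proposition 1, and a representation $f$ whose coefficients vanish on it. Discard the members that contain one of $T_1,\dots,T_n$. There are at most $n(n+1)^{n^{2/3}+\sqrt n}=o(k)$ of them.

Choose $i\le n$ such that $W_i\ne0$ and $\delta:=-\hat f(\mathcal F)/W_i\ge0$. Add $\delta$ to $f(T_1),\dots,f(T_i)$. This preserves the ranking, cancels $\hat f(\mathcal F)$, and leaves the coefficients of the remaining members unchanged. The bound on the size follows from $k/2\sim6.25\cdot10^{-6}\sqrt{nN}$. ∎

*Proof of Theorem 2.* The upper bound on $|Z|$ is Corollary 1 with $\mu=n$. For the lower bound, compare a ξ-simplest model with the model that omits exactly $Z^*$:

- If $\xi=\mathtt{card}$, then $|Z|\ge|Z^*|$.
- If $\xi=\mathtt{lex}$, the model omitting $Z^*$ has degree at most $n-1$, which is the minimum degree w.h.p. by Theorem 1. Again $|Z|\ge|Z^*|$.
- If $\xi=\mathtt{ws}$, then $n|Z|\ge\sum_{S\in Z}|S|\ge\sum_{S\in Z^*}|S|\ge n|Z^*|/3$.

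In each case, $|Z|\ge10^{-6}\sqrt{nN}$.

Finally, apply Corollary 1 to the nonempty sets whose size differs from $n/2$ by more than $n^{2/3}$. By Chebyshev's inequality, we may take $P=Nn^{-1/3}$. Thus w.h.p. every removable family contains only $o(\sqrt{nN})$ such sets. This gives the estimate of $\sum_{S\in Z}|S|$. ∎

## 6. Rankings given by a noisy decision maker

A uniform ranking has no underlying structure. We now consider a DM with an arbitrary utility function $u:2^{\mathcal F}\to[0,B]$. As in Thurstone's model [15], the DM ranks the subsets according to $u(T)+g_T$, where the $g_T$ are independent standard Gaussian variables. The number $B$ thus bounds the ratio of signal to noise.

**Theorem 3.** *Let $\mu=Bn^{3/2}+5n^2$, and fix a set $\mathcal A\subseteq2^{\mathcal F}$ of alternatives. The following statements hold w.h.p., uniformly in $B$, $u$ and $\mathcal A$.*

*(i) $\mathtt{card}(\succ)\ge2^n-1-3\sqrt{\mu2^n}$.*

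*(ii) If a model of degree $d$ is compatible with the restriction of $\succ$ to $\mathcal A$, then $\sum_{i=0}^d\binom ni>|\mathcal A|-3\mu$.*

*Proof.* We show that, up to a negligible error, the ranking is a mixture of rankings to which Lemma 1 applies. Let $\Lambda=n^{-1/2}\mathbb Z$. For $a\in\{\frac12,1,2\}$ and $t\in\mathbb R$, Poisson summation gives

$$\sum_{c\in\Lambda}e^{-a(c-t)^2}=\sqrt{\frac{\pi n}a}\Big(1+2\sum_{j\ge1}e^{-\pi^2j^2n/a}\cos(2\pi jt\sqrt n)\Big)=\sqrt{\frac{\pi n}a}\,\big(1+O(N^{-7})\big).\tag{6}$$

For each $T$ independently, draw $c_T\in\Lambda$ with probability proportional to $e^{-(c_T-u(T))^2}$. Let $g'_T$ be independent centered Gaussian variables of variance $1/2$. We have the identity

$$(c-u)^2+(t-c)^2=2\Big(c-\frac{t+u}2\Big)^2+\frac{(t-u)^2}2.$$

Together with (6), it shows that the density of $c_T+g'_T$ is that of $u(T)+g_T$ multiplied by $1+O(N^{-7})$. The two vectors of perceived utilities are therefore within total variation distance $O(N^{-6})$. We may thus assume that the subsets are ranked by $c_T+g'_T$.

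By (6) with $a=\frac12$ and $a=1$, we have $\mathbb P(|c_T-u(T)|>2\sqrt n)=O(e^{-2n})$. Hence w.h.p. all the $c_T$ lie in $[-2\sqrt n,\,B+2\sqrt n]$, where they take at most $B\sqrt n+5n$ values. Condition on such a vector $(c_T)$, and group the subsets into classes according to $c_T$. The rankings within the classes are independent and uniform. Each class contributes at most $n$ to $\mathbb EK$, so $\mathbb EK\le\mu$. Corollary 1 gives (i).

For (ii), let $d$ be the largest integer such that $\sum_{i=0}^d\binom ni\le|\mathcal A|-3\mu$; if there is none, there is nothing to prove. The restrictions to $\mathcal A$ of the functions of degree at most $d$ form a subspace of codimension at least $\lceil3\mu\rceil$. By Lemma 1, this subspace contains a representation with probability at most $(e/3)^{3\mu}=o(1)$. ∎

**Corollary 2.** *If $B\le n^a$ for a fixed integer $a\ge1$, then w.h.p.*

$$\mathtt{deg}(\succ)\ge n-a-2\qquad\text{and}\qquad\mathtt{card}(\succ)\ge2^n-O\big(n^{a/2+3/4}\,2^{n/2}\big).$$

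*If $B=o(2^n/n^{3/2})$, then w.h.p. $\mathtt{card}(\succ)=(1-o(1))2^n$.*

*Proof.* In the first case, $\mu=O(n^{a+3/2})=o\big(\binom n{a+2}\big)$. Apply Theorem 3 with $\mathcal A=2^{\mathcal F}$. In the second case, $\mu=o(2^n)$. ∎

**Remark 1.** The last condition on $B$ is optimal up to a factor of order $n^2$. Take $B=3\sqrt n\,2^n$ and the additive function $u(T)=3\sqrt n\sum_{a_i\in T}2^{i-1}$. Its values are $3\sqrt n$ apart, and w.h.p. $|g_T|<\frac32\sqrt n$ for all $T$. The noise then leaves the ranking unchanged, and $n$ parameters suffice.

## 7. Conclusion

For a typical ranking of subsets, passing from the full model to a simplest one lowers the degree by exactly one and saves $\Theta(\sqrt{n2^n})$ parameters. Small errors of perception also force nearly maximal complexity, even when the underlying utility is additive. This gives a quantitative reason for a direction suggested in [8], namely allowing for errors in the stated preferences: on large data sets, exact compatibility makes the simplest model reflect the noise.

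Two questions remain open. Does $(2^n-\mathtt{card}(\succ))/\sqrt{n2^n}$ converge in probability to a constant? How many parameters does a typical ranking need when a given fraction of the comparisons may be violated?

## Appendix A. Proof of the local limit estimate

*Proof of Lemma 2.* Let $\psi(t)=\mathbb E\cos(tx_T)$ be the characteristic function of a score. By Fourier inversion, it suffices to show that, for any sequence $d=d(n)$ in the stated range,

$$\int_{\mathbb R}\Big|\,\psi\Big(\frac v{s\sqrt d}\Big)^d\,\mathbf 1\big[|v|\le\pi s\sqrt d\,\big]-e^{-v^2/2}\Big|\,dv\longrightarrow0.\tag{7}$$

All scores are at most $R=2^Lr$ in absolute value. For $|t|\le1/R$, Taylor's formula gives

$$0<\psi(t)\le e^{-s^2t^2/3}\qquad\text{and}\qquad\psi(t)=1-s^2t^2/2+O(s^2R^2t^4).$$

By (2) and (3), $s\sqrt d/R\to\infty$. By dominated convergence, the range $|v|\le s\sqrt d/R$ contributes $o(1)$ to (7). The integral of $e^{-v^2/2}$ outside this range is also $o(1)$.

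Now let $1/R\le|t|\le\pi$, and put $\gamma(t)=\frac1r\sum_{a=r}^{2r-1}e^{\mathrm ita}$. The levels of width 1 have total probability $\kappa$, so

$$|\psi(t)|\le1-\kappa+\kappa|\gamma(t)|.$$

Below, $c$ denotes positive absolute constants. If $r|t|\ge2\pi$, then $|\gamma(t)|\le\pi/(r|t|)\le1/2$. Otherwise, let $a,a'$ be independent and uniform in $\{r,\dots,2r-1\}$. The event $r/4\le|a-a'|\le r/2$ has probability at least $c$, and on it $r|t|/4\le|t(a-a')|\le\pi$. Therefore

$$1-|\gamma(t)|^2=\mathbb E\big[1-\cos(t(a-a'))\big]\ge c\,r^2t^2\ge c\,4^{-L}.$$

In both cases $|\psi(t)|\le1-cN^{-0.02}$, and hence $|\psi(t)|^d\le\exp(-cN^{0.38})$. The corresponding range of $v$ has length $N^{O(1)}$, so it contributes $o(1)$ to (7). ∎
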